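# A Sharp Acceleration Threshold for Flexible Formation of a Constant-Airspeed UAV Behind a Slower, Gently Turning Leader

Claude

*Autonomous unpublished manuscript*

*Abstract—* This paper determines how much acceleration a fixed-wing follower needs to stay on the hemisphere of radius $r_d$ behind a slower leader. Both vehicles are point masses, and the follower chooses its initial state. The leader has constant speed $V_l$ and acceleration at most $a_l$, and its maneuver is not known in advance. A follower that cannot slow down to $V_l$ cannot hold this formation with a fixed elevation bearing or in the horizontal plane. We show that a follower of constant airspeed $V_f>V_l$ can hold it by rolling around the leader's path. If $3a_lr_d/V_l^2\le 1-V_l^2/V_f^2$, the least acceleration bound that suffices is exactly
$$a_f^\star=\frac{V_f^2-V_l^2}{r_d}+3a_l .$$
An explicit feedback law attains this value. Below it, no causal law stays behind the leader with an arbitrarily small ultimate range error. Allowing the follower to vary its airspeed above $V_f$ lowers the threshold on total acceleration by at most $9a_l^2/a_f^\star$. Finally, without the turning restriction, a constant-airspeed follower can hold the formation with some finite acceleration if and only if $a_lr_d/V_l^2\le 1+V_f/V_l$.

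## I. Introduction

A flexible formation assigns the follower a set of positions instead of one slot. Earlier schemes used a semicircle [2] or a ring [3] behind the leader. Ranjan, Sinha, and Cao [1] enlarged the set to a hemisphere. Their fixed elevation-azimuth maneuver (FEAM) regulates the range with the throttle and two bearing angles with the control surfaces. Their analysis places no limit on the acceleration, and its ultimate error bounds shrink as the gains grow. It leaves open which aircraft can hold the hemisphere at all.

One restriction is implicit in FEAM: the follower must be able to match the leader's speed. This fails when a fixed-wing aircraft escorts a rotorcraft or an airship flying below its stall speed. The usual remedy is to orbit the slower vehicle, in the plane [4]–[6] or in three dimensions [7], without a requirement to stay behind it. The closest feasibility results known to us are planar. The authors in [8] derived speed and curvature conditions for a fixed range and a fixed bearing, and [9] treated fixed-range tracking of a holonomic target. Equal-speed curves at constant distance appear in the bicycle correspondence [10]. To our knowledge, the acceleration needed to stay at fixed range behind a slower maneuvering leader has not been determined.

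This work is motivated by the observation that a hemisphere, unlike a semicircle, contains closed loops on which excess speed can be spent. The barrel roll that does this and the break-and-reverse defense against it are classical in air combat [11]. We turn them into matching bounds. The contributions are as follows:

- We prove that a fixed elevation bearing cannot keep a faster follower on the hemisphere (Proposition 1).
- Under the turning restriction in Assumption 1, we construct a constant-airspeed law that keeps the range exact and the follower strictly behind, with acceleration at most $a_f^\star$ (Theorem 1).
- Under the same assumption, we prove that $a_f^\star$ is optimal among all causal constant-airspeed laws, even if only arbitrarily small ultimate errors are required. A nearly matching bound covers followers with throttle (Theorem 2 and Corollary 1).
- For every speed ratio above one, we find the largest leader curvature that a constant-airspeed follower can handle with finite acceleration (Theorem 3).

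## II. Problem Formulation

### A. Vehicle Models and Control Objectives

The leader flies at constant speed $V_l$ with measurable acceleration of magnitude at most $a_l>0$. The follower's acceleration has magnitude at most $a_f$. We call the follower *constant-airspeed* if its speed is always $V_f$, and *throttled* if its speed is always at least $V_f$. Throughout, $V_f>V_l$.

We measure length in units of $r_d$ and time in units of $r_d/V_l$, and set
$$\nu=\frac{V_f}{V_l},\quad m=\sqrt{\nu^2-1},\quad \kappa=\frac{a_lr_d}{V_l^2},\quad A=\frac{a_fr_d}{V_l^2},\quad A^\star=m^2+3\kappa .$$
Let $\mathbf p$ be the line-of-sight (LOS) vector from the follower to the leader. Let $\mathbf u$ and $\mathbf v$ be the leader's and follower's velocities. Then
$$\dot{\mathbf p}=\mathbf w:=\mathbf u-\mathbf v,\qquad \dot{\mathbf u}=\mathbf k,\qquad \dot{\mathbf v}=\mathbf a,$$
with $|\mathbf u|=1$, $|\mathbf k|\le\kappa$, and $|\mathbf a|\le A$. Put $c=\mathbf p\cdot\mathbf u$. As in [1], the follower is *behind* the leader when $c>0$.

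*Definition 1.* A *guidance law* is an initial state for the follower together with a causal map from $\mathbf k(\cdot)$ to $\mathbf a(\cdot)$. Causal means that leader inputs agreeing almost everywhere on $[0,t]$ produce follower inputs that do too.

*Definition 2.* A law *holds the formation* if $|\mathbf p|=1$ and $c>0$ at all times, for every leader input. It has *ultimate accuracy* $\delta$ if, for every leader input, $\big||\mathbf p|-1\big|\le\delta$ and $c\ge0$ at all sufficiently large times.

*Assumption 1.* $3\kappa\le 1-\nu^{-2}$.

The assumption implies
$$\kappa<\tfrac13,\qquad m^2\ge3\kappa\nu^2,\qquad \nu^{-2}\le1-3\kappa. \tag{1}$$
For any fixed speeds and $a_l$, it holds once $r_d$ is small enough.

*Remark 1.* The center of mass of a six-degree-of-freedom aircraft obeying these speed and acceleration limits is an admissible follower, so our lower bounds apply to it. Our constructions are guidance-level results. They do not model roll or actuator dynamics, and $a_f$ does not include the lift spent against gravity.

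### B. Relative Kinematics on the Sphere

Suppose $|\mathbf p|\equiv1$ and $|\mathbf v|\equiv\nu$. Let $\sigma_l\in(0,\pi)$ be the angle between $\mathbf u$ and $\mathbf p$, so that $c=\cos\sigma_l$, and put $s=\sin\sigma_l$. Since $\mathbf p\cdot\mathbf w=0$,
$$\mathbf u=c\,\mathbf p+s\,\mathbf n_l,\qquad \mathbf v=c\,\mathbf p+b\,\mathbf n_f,\qquad b=\sqrt{m^2+s^2},$$
where $\mathbf n_l,\mathbf n_f$ are unit vectors normal to $\mathbf p$. Let $\mathbf t_i=\mathbf p\times\mathbf n_i$, and define the *twist angle* $\theta$ by $\mathbf n_f=\cos\theta\,\mathbf n_l+\sin\theta\,\mathbf t_l$. We resolve the accelerations in orthonormal frames:
$$\mathbf k=k_r(c\,\mathbf n_l-s\,\mathbf p)+k_t\mathbf t_l,\qquad \mathbf a=a_r\frac{b\,\mathbf p-c\,\mathbf n_f}{\nu}+a_t\mathbf t_f .$$

**Lemma 1.** *With $D=s-b\cos\theta$, almost everywhere,*
$$\dot\sigma_l=k_r-D,\qquad a_r=\frac\nu b\big(m^2+s(2D-k_r)\big),\qquad a_t=\frac bs k_t+\frac{m^2c\sin\theta}{s}+b\dot\theta. \tag{2}$$

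*Proof:* We have $\mathbf w=s\mathbf n_l-b\mathbf n_f$, so $\mathbf u\cdot\mathbf w=sD$ and $|\mathbf w|^2=m^2+2sD$. The first equation follows from $\dot c=\mathbf p\cdot\mathbf k+\mathbf u\cdot\mathbf w$. Differentiating $\mathbf p\cdot\mathbf w=0$ gives $\mathbf p\cdot\mathbf a=|\mathbf w|^2+\mathbf p\cdot\mathbf k$, which is the second.

Differentiating the decompositions of $\mathbf u$ and $\mathbf v$ gives
$$s\,\dot{\mathbf n}_l\cdot\mathbf t_l=k_t+cb\sin\theta,\qquad b\,\dot{\mathbf n}_f\cdot\mathbf t_f=a_t+cs\sin\theta .$$
The third equation now follows from $\dot\theta=\dot{\mathbf n}_f\cdot\mathbf t_f-\dot{\mathbf n}_l\cdot\mathbf t_l$ and $b^2-s^2=m^2$. ∎

## III. Main Results

We first show that the bearing must vary. We then design the guidance law, prove that it is optimal, and treat arbitrary leader curvature.

### A. Limitation of a Fixed Elevation Bearing

Let $\gamma_f,\gamma_L\in(-\pi/2,\pi/2)$ be the elevation angles of $\mathbf v$ and $\mathbf p$. Exact FEAM keeps $\gamma_f-\gamma_L$ constant [1].

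**Proposition 1.** *Let the leader fly straight and level. If a throttled follower with bounded acceleration keeps $|\mathbf p|=1$ and $c\ge0$ forever, then its altitude does not converge. In particular, it cannot fly in a horizontal plane or keep $\gamma_f-\gamma_L$ constant.*

*Proof:* The vector $\mathbf w$ is Lipschitz in time, and $|\mathbf w|\ge\nu-1$. Suppose the upward component $p_z$ converges. By Barbalat's lemma, $w_z\to0$. Let $\mathbf p_H,\mathbf w_H$ denote horizontal parts.

If $\mathbf p_H\to0$, the same lemma gives $\mathbf w\to0$, which is impossible. Thus $|\mathbf p_H|$ has a positive limit. Also $\mathbf p_H\cdot\mathbf w_H=-p_zw_z\to0$. Hence the continuous azimuth rate of $\mathbf p$ is eventually bounded away from zero. The azimuth then sweeps a full turn, which makes $c$ negative, a contradiction.

If $\gamma_f-\gamma_L$ is constant, then $\cos\gamma_L\,\dot\gamma_f=\dot p_z=-|\mathbf v|\sin\gamma_f$. So $|\gamma_f|$ is nonincreasing, and $\gamma_f$, $\gamma_L$, and $p_z$ all converge, which we have excluded. ∎

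### B. Design of the Rolling Guidance Law

Let $\varphi=\pi/2-\sigma_l$, so that $c=\sin\varphi$, $s=\cos\varphi$, and $\dot\varphi=D-k_r$. To stay behind a leader using $k_r=\kappa$, the follower needs $D\ge\kappa$ at $\varphi=0$. By (2), a large $D$ is expensive when the leader switches to $k_r=-\kappa$. We therefore choose $D=\kappa$ at $\varphi=0$ and reduce the twist as the follower drops back.

Define
$$\theta_0=\arccos\frac{1-\kappa}{\nu},\qquad \varphi_0=\frac{5\kappa}{4m},\qquad 
\Phi(\varphi)=\begin{cases}\varphi^2/(2\varphi_0),&|\varphi|\le\varphi_0,\\ |\varphi|-\varphi_0/2,&|\varphi|\ge\varphi_0 .\end{cases}$$
The proposed law is
$$\mathbf v=c\,\mathbf p+b\,(\cos\theta\,\mathbf n_l+\sin\theta\,\mathbf t_l),\qquad \theta=\theta_0-\Phi(\varphi). \tag{3}$$
It prescribes the follower's velocity from the LOS and the leader's heading alone. Under (3), $D$ is a function of $\varphi$ with $D(0)=\kappa$. We also use the following functions of $\varphi$:
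$$\beta=\frac b\nu,\quad Y=b\sin\theta,\quad y=1-\frac D\kappa,\quad Q=\frac{Y\Phi}{\kappa},\quad z=\frac{Y\varphi}{\kappa},\quad P=\beta\Phi' .$$
Direct computation gives
$$1-\beta^2=\frac{c^2}{\nu^2},\qquad \beta^2-s^2=\frac{m^2c^2}{\nu^2}, \tag{4}$$
so $s\le\beta\le1$.

**Lemma 2.** *Under Assumption 1, there is $\varphi_1\in(0,7/(8\nu)]$ with $D(\varphi_1)=-\kappa$ such that the following hold on $[0,\varphi_1]$:*

*(a) $Y>0$, $\;0\le Q\le y\le2$, and $\kappa y\ge\kappa Q+\beta-s$;*

*(b) $s\ge\max\{1/2,\,m/\nu\}$;*

*(c) $z^2\le\frac72Q$ and $\varphi^2\le\frac12Q$;*

*(d) $P^2\le\min\{1,\frac72Q\}$, and $P^2\le\frac85Q$ whenever $y\le1$.*

*Proof:* Let $[0,\varphi_1]$ be the largest interval in $[0,\pi/2]$ on which $D\ge-\kappa$ and $\theta\ge0$. By continuity, $\varphi_1>0$. The definition of $\theta_0$ gives
$$\kappa y=\kappa(1-\beta)+(\beta-s)+b(\cos\theta-\cos\theta_0).$$
Since $0\le\theta\le\theta_0<\pi/2$, the last term is at least $Y\Phi=\kappa Q$. This proves the inequalities for $Q$ and $y$ in (a). In particular, $|D|\le\kappa$.

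Next,
$$Y^2=b^2-(s-D)^2=m^2+2sD-D^2. \tag{5}$$
With (1), this yields
$$\tfrac29m^2\le m^2-\tfrac73\kappa\le Y^2\le m^2+2\kappa\le\tfrac53m^2, \tag{6}$$
$$Y^2\ge m^2-3\kappa\ge m^4/\nu^2\ge9\kappa^2\nu^2. \tag{7}$$
Thus $Y>0$ and $\Phi=\kappa Q/Y\le2/(3\nu)$. By (1), $\varphi_0\le5/(12\nu)$. Therefore
$$\varphi\le\Phi+\varphi_0/2\le7/(8\nu).$$
This gives $c<1/\nu$ and $\varphi<\pi/3$, which proves (b). At $\varphi_1$ we have $\theta>0$ and $\varphi_1<\pi/2$, so maximality forces $D(\varphi_1)=-\kappa$.

Put $\eta=Y\varphi_0/\kappa=5Y/(4m)$. By (6), $\frac47\le\eta\le\frac{13}8$. By (5) and (b), $\eta\ge\frac54$ when $y\le1$, and $\eta\le\frac54$ when $y\ge1$.

If $\varphi\le\varphi_0$, then $z^2=2\eta Q\le\frac{13}4Q$. If $\varphi\ge\varphi_0$, then $z=Q+\eta/2$ and $Q\ge\eta/2$. In that region $z^2/Q$ increases with both $Q$ and $\eta$. It is therefore at most $(1+\frac{13}{16})^2<\frac72$ when $y\le1$, and at most $\frac12(2+\frac58)^2<\frac72$ when $y\ge1$. Also $\varphi=\kappa z/Y\le z/3$ by (7). This proves (c).

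Finally, $0\le P\le\Phi'\le1$ and $(\Phi')^2\le2\Phi/\varphi_0=2Q/\eta$. The lower bounds on $\eta$ give (d). ∎

**Theorem 1.** *Let Assumption 1 hold, and start the follower with $|\mathbf p|=1$, $\varphi\in(0,\varphi_1]$, and velocity (3). For every leader input, the law (3) keeps*
$$|\mathbf p|=1,\qquad |\mathbf v|=\nu,\qquad \varphi\in(0,\varphi_1]$$
*at all times, and $|\mathbf a|\le A^\star$ almost everywhere.*

*Proof:* Law (3) gives $|\mathbf v|=\nu$ and $\mathbf p\cdot\mathbf w=0$. It defines a locally Lipschitz differential equation for $\mathbf p$ on the unit sphere wherever $s>0$. Moreover,
$$D(\varphi)-D(0)\le\dot\varphi\le D(\varphi)-D(\varphi_1).$$
Since $D$ is Lipschitz, Gronwall's inequality keeps $\varphi$ in $(0,\varphi_1]$. In particular, $Q>0$.

Put $x=1+k_r/\kappa\in[0,2]$, so that $k_t^2\le\kappa^2x(2-x)$. We bound the two acceleration components in turn.

*Step 1: the component $a_r$.* Let $j=2D-k_r=\kappa(3-2y-x)$, which lies in $[-3\kappa,3\kappa]$. Then $a_r=(m^2+sj)/\beta\ge0$. By (4),
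$$m^2(1-\beta)=(\beta-s)\frac{\beta+s}{1+\beta}\le\beta-s .$$
By (4), (1), and Lemma 2(b),
$$\beta^2\ge1-\tfrac34(1-3\kappa)\ge\tfrac14(1+3\kappa)^2 .$$
Combining these estimates,
$$a_r-(m^2+j)=\frac{m^2(1-\beta)-j(\beta-s)}{\beta}\le\frac{1+3\kappa}{\beta}(\beta-s)\le2(\beta-s).$$
Lemma 2(a) now gives $0\le a_r\le A^\star-\kappa(2Q+x)$. Since $2Q+x\le6$ and $2A^\star-6\kappa=2m^2\ge6\kappa\nu^2$,
$$(A^\star)^2-a_r^2\ge\kappa^2\nu^2(12Q+6x). \tag{8}$$

*Step 2: the component $a_t$.* Under (3), $\dot\theta=\kappa\Phi'(x+y-2)$. Hence (2) becomes
$$a_t=\frac bsk_t+\kappa\nu(N+Px),\qquad N=\frac{m^2cY}{\kappa\nu sb}-P(2-y).$$
The first term of $N$ lies in $[0,z]$, because $\nu s\ge m$, $b\ge m$, and $c\le\varphi$. We claim that
$$\frac{N^2}{7Q}+\frac{P^2}{2}\le1. \tag{9}$$

If $N\ge0$, then $N\le z$. If $N<0$ and $y\ge1$, then $|N|\le P$. In both cases Lemma 2(c) and (d) give $N^2\le\frac72Q$, and (9) follows.

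In the remaining case, $N<0$ and $y\le1$, we have $|N|\le P(2-Q)$ and $Q\ge\frac58P^2$. The left side of (9) is then at most
$$\tfrac8{35}\big(2-\tfrac58P^2\big)^2+\tfrac12P^2 .$$
This expression is convex in $P^2\in[0,1]$, with endpoint values $\frac{32}{35}$ and $\frac{261}{280}$. The claim is proved.

By (9) and the Cauchy–Schwarz inequality, $(N+Px)^2\le7Q+2x^2$. By Lemma 2(b) and (c),
$$b^2/s^2=\nu^2+m^2c^2/s^2\le\nu^2(1+Q/2).$$
Since $x(2-x)\le1$, it follows that $(bk_t/s)^2\le\kappa^2\nu^2(2x-x^2+Q/2)$. The inequality $(\xi_1+\xi_2)^2\le3\xi_1^2+\frac32\xi_2^2$ then yields
$$a_t^2\le\kappa^2\nu^2\Big(6x-3x^2+\tfrac32Q+\tfrac{21}2Q+3x^2\Big)=\kappa^2\nu^2(12Q+6x).$$
Together with (8), this gives $a_r^2+a_t^2\le(A^\star)^2$. ∎

*Remark 2.* The acceleration that realizes (3) depends on the current $\mathbf k$. This dependence can be removed at an arbitrarily small cost in range. Let the follower fly the trajectory of Theorem 1 with delay $\tau$, extended by a straight segment at the start. Its acceleration obeys the same bound and uses only leader data at least $\tau$ old. Its range error is at most $\nu\tau$. Since $\mathbf u\cdot\mathbf v=1-sD>2/3$, the delay only increases $c$ when $\tau<2/(3A^\star)$.

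### C. Lower Bound for Arbitrary Guidance Laws

The leader's strategy has three phases. Straight flight forces the follower away from the leader's axis. A hard turn toward the follower's side forces a large relative speed. A reversal then demands more acceleration than the follower has.

**Theorem 2.** *Suppose that either*

*(i) the follower is constant-airspeed, Assumption 1 holds, and $A<A^\star$; or*

*(ii) the follower is throttled and $A(A-m^2)<3\kappa m^2$.*

*Then there are $\delta,T>0$, depending only on $\nu,\kappa,A$, with the following property. Against every guidance law, some leader input produces $\big||\mathbf p|-1\big|>\delta$ or $c<0$ in each interval $[nT,(n+1)T]$, $n=0,1,\dots$. In particular, no law has ultimate accuracy $\delta$.*

*Proof:* Increasing $A$ if necessary, we may assume $A>m^2$. Choose $s_0\in(0,1)$ with $As_0<m^2$ and
$$s_0>3\kappa\ \text{ in case (i)},\qquad m^2+3\kappa s_0>A\ \text{ in case (ii)}.$$
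In case (i) this is possible because $3\kappa A<3\kappa\nu^2\le m^2$. In case (ii) it is possible by hypothesis. Put $c_0=\sqrt{1-s_0^2}$.

Define
$$F=\tfrac12(|\mathbf p|^2-1),\qquad h=\mathbf u\cdot\mathbf w,\qquad \mathbf q=\mathbf p-c\mathbf u,\qquad \rho=|\mathbf q| .$$
Let $\Gamma=A|\mathbf p\times\mathbf v|/\nu$ in case (i) and $\Gamma=A|\mathbf p|$ in case (ii). In both cases $\mathbf p\cdot\mathbf a\le\Gamma$, and
$$|\mathbf w|^2\ge m^2+2h,\qquad \dot c=\mathbf p\cdot\mathbf k+h,\qquad \ddot F=|\mathbf w|^2+\mathbf p\cdot(\mathbf k-\mathbf a). \tag{10}$$

We describe the leader's strategy on one window of length $T\ge1$, starting from an arbitrary state. The leader flies straight whenever the strategy is undefined or finished. Each decision uses only the current state, so causality of the follower makes the resulting input well defined. Suppose, for a contradiction, that $\big||\mathbf p|-1\big|\le\delta\le1$ and $c\ge0$ throughout the window.

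All implied constants below depend only on $\nu,\kappa,A,s_0$. We use the elementary bound
$$\sup|\dot f|\le\frac2\ell\sup|f|+\frac\ell2\sup|\ddot f|,$$
valid on intervals of length $\ell$. Applied to $\mathbf p$ with $\ell=1$, it gives $\mathbf w=O(1)$, and hence $\ddot F=O(1)$. Applied to $F$ with $\ell=\sqrt\delta$, it gives $\dot F=O(\sqrt\delta)$. The quantities $|\mathbf w|^2$, $h$, $\rho$, and $\Gamma$ have Lipschitz constants $O(1)$ in time.

We first show that there is a constant $\varepsilon>0$ such that, for small $\delta$,
$$m^2+3\kappa\rho-\Gamma\ge4\varepsilon\quad\text{whenever }0\le c\le c_0 . \tag{11}$$
Such states have $s_0-O(\delta)\le\rho\le1+\delta$, which settles case (ii).

In case (i), $\mathbf p\cdot\mathbf v=c-\dot F$, so $\Gamma=A\sqrt{m^2+\rho^2}/\nu+O(\sqrt\delta)$. The derivative of $(m^2+3\kappa\rho)/\sqrt{m^2+\rho^2}$ has the sign of $3\kappa-\rho$. On $[s_0,1]$, this ratio is therefore at least its value $A^\star/\nu$ at $\rho=1$. So the left side of (11) is at least $(A^\star-A)m/\nu-O(\sqrt\delta)$, as required.

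*Phase 1: straight flight.* The leader uses $\mathbf k=0$ until $c\le c_0$. Until then $c_0<c\le2$, $\rho\le s_0+O(\delta)$, $\dot c=h$, and $\ddot c=-\mathbf u\cdot\mathbf a$. By (10),
$$\ddot F\ge m^2+2\dot c+c\,\ddot c-A\rho .$$
Consequently, for small $\delta$,
$$\frac{d}{dt}\Big(\dot c+2\ln c-\frac{\dot F}{c}\Big)\le-\frac{m^2-A\rho}{c}+\frac{\dot F\dot c}{c^2}\le-\frac{m^2-As_0}{4}.$$
The expression being differentiated is $O(1)$. So this phase ends within a constant time $T_1$.

*Phase 2: hard turn.* The leader now evaluates $G=|\mathbf w|^2+\kappa\rho-\Gamma$ at intervals of length $\tau\le1$. If $G\le2\varepsilon$, it flies for time $\tau$ along the circle with initial acceleration $-\kappa\mathbf q/\rho$. At the start of this arc, (10) and (11) give
$$2\varepsilon\ge G\ge2(h-\kappa\rho)+4\varepsilon .$$
On the arc, therefore, $\dot c\le-\varepsilon+O(\tau)\le-\varepsilon/2$ for small $\tau$. Thus $c$ stays at most $c_0$, and (11) remains available. Since $c\ge0$, a sampling time with $G>2\varepsilon$ occurs within time $2/\varepsilon$.

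*Phase 3: reversal.* At that time $t$, the leader flies for time $\tau$ along the circle with initial acceleration $+\kappa\mathbf q/\rho$. By (10), $\ddot F\ge2\varepsilon-O(\tau)\ge\varepsilon$ on this arc for small $\tau$. Since $|F|\le2\delta$,
$$\frac{\varepsilon\tau^2}{4}\le F(t+\tau)-2F(t+\tau/2)+F(t)\le8\delta .$$

Set $T=T_1+2/\varepsilon+2$. Choose $\tau$ small, and then choose $\delta$ small enough for the preceding estimates, with $\delta<\varepsilon\tau^2/32$. This is a contradiction. Repeating the strategy in successive windows proves the theorem. ∎

**Corollary 1.** *Let Assumption 1 hold, and put $a_f^\star=(V_f^2-V_l^2)/r_d+3a_l$. For a constant-airspeed follower, the following are equivalent:*

1. *$a_f\ge a_f^\star$;*
2. *some law holds the formation;*
3. *for every $\delta>0$, some law has ultimate accuracy $\delta$.*

*For a throttled follower, statement 2 holds if $a_f\ge a_f^\star$, and statement 3 fails if $a_f<a_f^\star-9a_l^2/a_f^\star$.*

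*Proof:* Theorems 1 and 2(i) give the equivalence and the sufficiency for throttled followers. If $A<A^\star-9\kappa^2/A^\star$, then $A-m^2<3\kappa m^2/A^\star$ and $A<A^\star$. So Theorem 2(ii) applies. ∎

*Remark 3.* The coefficient three arises at the rim of the hemisphere. Stopping an overshoot during the hard turn requires $|\mathbf w|^2\ge m^2+2\kappa$, and the follower must supply this much centripetal acceleration about the leader. The reversal adds another $\kappa$. Below the threshold, no choice of gains or controller structure removes the error floor.

### D. Feasibility at Arbitrary Leader Curvature

Assumption 1 is used to identify the optimal acceleration. The formation itself remains feasible well beyond it.

**Theorem 3.** *Let $\nu>1$ and $\kappa>0$. A constant-airspeed follower can hold the formation for some finite $A$ if and only if $\kappa\le1+\nu$.*

*Proof:* Suppose $\kappa>1+\nu$. The LOS turns at rate at most $1+\nu$. At intervals of length $\tau=\pi/(2\kappa)$, the leader starts a circular arc of curvature $\kappa$ that turns $\mathbf u$ directly away from the current $\mathbf p$. An arc begun with $\sigma_l<\pi/2$ increases $\sigma_l$ by at least $(\kappa-1-\nu)\tau$. The formation is therefore lost in finite time.

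Now suppose $\kappa\le1+\nu$. Let $\mathbf v=c\,\mathbf p+b\,\mathbf n_f$, where the unit normal evolves by
$$\dot{\mathbf n}_f=-(\mathbf n_f\cdot\mathbf w)\,\mathbf p+\omega\,\mathbf p\times\mathbf n_f .$$
This keeps $|\mathbf p|=1$ and $|\mathbf v|=\nu$. Since $b\ge m>0$, the acceleration is bounded whenever $\omega$ is. For $s>0$,
$$\dot\theta=\omega-(k_t+cb\sin\theta)/s .$$
Thus a bounded $\omega$ realizes any bounded $\dot\theta$ while $\sigma_l\in[\pi/8,\pi/2]$. Also $|\dot\sigma_l|\le L:=\kappa+1+\nu$.

Start with $\sigma_l<\pi/4$, and use $\omega=0$ until $\sigma_l=\pi/4$. Then drive $\theta$ to $\pi$ at rate $8L$ and hold it there. Whenever $\sigma_l$ falls to $\pi/8$, return to $\omega=0$ and repeat. Switches between these two modes are at least $\pi/(8L)$ apart.

The rotation takes time at most $\pi/(8L)$, so $\sigma_l\le3\pi/8$ during it. While $\theta=\pi$,
$$\dot\sigma_l\le1+\nu-s-b\le C(\pi/2-\sigma_l)$$
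for a constant $C$. Gronwall's inequality keeps $\sigma_l<\pi/2$. ∎

## IV. Numerical Example

We evaluate the bounds for $V_f=25$ m/s and $r_d=50$ m, the cruise speed and range used in [1]. The leader flies at $V_l=15$ m/s with minimum turn radius $250$ m, so $a_l=0.9$ m/s² and $\kappa=0.2$. Assumption 1 reads $0.6\le0.64$ and is satisfied.

| Follower | Least acceleration bound |
|---|---|
| Exact FEAM, or horizontal flight, with speed at least 25 m/s | No finite bound suffices |
| Constant airspeed, optimized over causal laws | Exactly 10.7 m/s² |
| Throttled, optimized over causal laws | Between 10.1 and 10.7 m/s² |

The lower value in the last row comes from Theorem 2(ii). Under (3), $\sigma_l$ stays between about $69^\circ$ and $90^\circ$, so the follower keeps well away from the leader's axis. For comparison, circling a stationary point at the same speed and range requires $12.5$ m/s².

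## V. Conclusions

We showed that the hemispherical formation of [1] extends to leaders slower than the follower can fly, provided that the fixed bearing is given up. For a constant-airspeed point-mass follower under Assumption 1, the exact acceleration threshold is $(V_f^2-V_l^2)/r_d+3a_l$, and throttle changes it by at most a term of second order in $a_l$. We have not determined the exact threshold for throttled followers or outside Assumption 1. Acquiring the formation from an arbitrary state and realizing law (3) with bounded roll rate also remain open.
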